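# Lifting and Exact Separation of Generalized Order Constraints for the Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized order constraints forbid cyclic precedence patterns among $m$ disjoint node sets in a dial-a-ride problem with $n$ users. Cordeau lifted them in two ways and separated them heuristically for $m\le 3$. This paper gives a general condition under which a set of arcs can be lifted. When every set has two nodes and the time and capacity constraints are not binding, the condition describes all liftings with non-negative integer coefficients, and the maximal ones define facets if $n\ge m+4$. We also show that a most violated generalized order constraint, over all $m$ and all set sizes, can be found with $n(n-1)$ maximum flow computations at any point satisfying the degree and subtour elimination constraints. Finally, we separate in polynomial time a class of valid inequalities that implies both of Cordeau's liftings. Under the above facet conditions, this class includes $2^{m-3}$ facets for each constraint with $m\ge3$.

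Subject classifications: vehicle routing; cutting planes; facets.

## 1 Introduction

The Dial-a-Ride Problem (DARP) asks for least-cost vehicle routes that carry $n$ users from their pick-up points to their drop-off points, subject to capacity, time window, ride time and duration limits. Branch-and-cut algorithms for it rely on inequalities expressing that each pick-up precedes the corresponding drop-off. The generalized order constraints are a basic family of this kind. They concern $m$ disjoint node sets arranged in a cycle, with one user travelling from each set to the next. At least one such set must be entered twice.

Cordeau (2003, Propositions 5 and 6) strengthened these constraints by two liftings, each of which adds arcs leaving a single node. He did not determine whether the resulting inequalities define facets, and he left better separation procedures to future work. We improve on these two propositions in three ways.

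1. **Lifting.** We give a sufficient condition for lifting a set of arcs, valid for every instance and all set sizes. For two-node sets and non-binding time and capacity constraints, it characterizes all liftings with non-negative integer coefficients (Propositions 1 and 2).
2. **Facets.** Suppose that time and capacity constraints are not binding, that only the $m$ users of the cycle have both nodes in the sets, and that four users have no node in them. Then a 0–1 lifting defines a facet exactly when it is maximal, and each constraint yields at least $4^{m-o(m)}$ facets (Propositions 3 and 6).
3. **Separation.** At points satisfying the degree and subtour elimination constraints, generalized order constraints can be separated exactly in polynomial time. A class that implies both of Cordeau's liftings for all $m$ and all set sizes can also be separated in polynomial time (Propositions 7 and 8).

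Section 2 discusses earlier work and Section 3 fixes the notation. The inequalities are studied in Section 4 and their separation in Section 5. Section 6 concludes. Three longer arguments are completed in the appendix.

## 2 Literature Review

Generalized order constraints are due to Ruland (1995) and Ruland and Rodin (1997), who worked with an undirected single-vehicle model. Balas et al. (1995) introduced the directed version, the precedence cycle breaking inequalities, for the precedence-constrained asymmetric traveling salesman problem (TSP). Ruland separated the case $m=2$ with $O(n^2)$ maximum flows. Cordeau (2003) used heuristics for $m=2$ with three-node sets and, for his liftings, for $m=3$ with two-node sets. The family was used again by Ropke et al. (2007). We know of no earlier exact polynomial separation algorithm for unrestricted $m$, and of no classification of the liftings.

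Polyhedral results exist for related models. Dumitrescu et al. (2010) found facets of the undirected pickup and delivery TSP polytope. Mak and Ernst (2007) obtained facets for directed routing problems by lifting the $D_k^+$ and $D_k^-$ inequalities.

Another line of work introduces variables that record which of two nodes is visited first (Gouveia and Pires, 2001; Sarin et al., 2005; Gouveia and Pesneau, 2006). Such models can enforce unlifted order constraints implicitly, without identifying a violated one. Section 4.4 borrows their point of view: its first rule is close to the set inequalities of Gouveia and Pires, and its second extends the lifted triangle inequality of Sarin et al.

Later exact methods for pickup and delivery use variables for routes (Ropke and Cordeau, 2009), fragments (Rist and Forbes, 2021) or events (see Golak and Schulz, 2026). Our results concern the arc variables.

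## 3 Formulation

Let $P=\{1,\dots,n\}$ and $D=\{n+1,\dots,2n\}$ be the pick-up and drop-off nodes. Put $V=P\cup D$ and $N=V\cup\{0,2n+1\}$. Nodes $i$ and $n+i$ form a *user pair*, and $\bar v$ denotes the partner of $v\in V$. The arc set $A$ contains the arcs $(0,i)$ and $(n+i,2n+1)$ for $i\in P$, and all arcs between distinct nodes of $V$ except those of the form $(n+i,i)$.

A solution consists of at most $|K|$ routes from $0$ to $2n+1$ that partition $V$, where $K$ is the fleet. Each user pair lies on one route, with the pick-up first. A solution is *feasible* if it also meets the time and capacity constraints. The *DARP polytope* is the convex hull of the incidence vectors $x\in\{0,1\}^A$ of feasible solutions. An instance is *loose* if every solution is feasible. A *tour* is a solution with one route.

Write $x(F)=\sum_{e\in F}x_e$. Let $(S:T)$ be the set of arcs from $S$ to $T$, and put $A(S)=(S:S)$, $\delta^+(S)=(S:N\setminus S)$ and $\delta^-(S)=(N\setminus S:S)$. The *degree equations* are $x(\delta^+(v))=x(\delta^-(v))=1$ for $v\in V$. Under these equations, the slack of the subtour elimination constraint for a non-empty set $S\subseteq V$ is

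$$s(S)=|S|-1-x(A(S))=x(\delta^+(S))-1=x(\delta^-(S))-1 .$$

For each solution we fix a linear order on $V$ by concatenating its routes. The maximal subpaths of the solution inside $S$ are the *blocks* of $S$. They are intervals of the order, and there are $s(S)+1$ of them. All paths in this paper are elementary.

## 4 Valid Inequalities

### 4.1 Generalized order constraints

Let $m\ge2$ and let $U_1,\dots,U_m\subseteq V$ be disjoint sets, indexed modulo $m$. Suppose that each $U_l$ contains a pick-up $b_l$ whose drop-off $a_{l+1}=n+b_l$ belongs to $U_{l+1}$. Put $U=\bigcup_l U_l$ and $E_0=\bigcup_l A(U_l)$. The generalized order constraint is

$$x(E_0)\le |U|-m-1, \tag{1}$$

or equivalently $\sum_l s(U_l)\ge1$. We study the sets $E\supseteq E_0$ for which

$$x(E)\le |U|-m-1 \tag{2}$$

is valid. Cordeau indexes the sets in the opposite direction. After renumbering, his two liftings read

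$$x(E_0)+\sum_{l=3}^m x(z:\{a_l,b_l\})\le |U|-m-1, \tag{3}$$

with $z=b_1$ and $z=a_1$, respectively.

The nodes $a_l$ and $b_l$ are *terminals*, and the other nodes of $U$ are *inner* nodes. The constraint is *reduced* if no inner node has its partner in $U$. This always holds for two-node sets. A user with no node in $U$ is *spare*.

For $E\subseteq A(U)$, a *cover* is a sequence of directed paths of $(U,E)$ that partition $U$ and whose concatenation places each $b_l$ before $a_{l+1}$. A feasible solution induces a cover with $|U|-x(E)$ paths. Hence (2) is valid if every cover has at least $m+1$ paths. For a loose instance and a reduced constraint the converse also holds: a cover becomes a tour when the pick-ups outside $U$ are placed first and the drop-offs outside $U$ last.

A reduced constraint has the *standard covers*

$$Z_k:\qquad b_k\mid U_{k+1}\mid\cdots\mid U_{k-1}\mid a_k ,$$

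where bars separate the $m+1$ paths. The inner nodes of $U_k$ may be divided at will between the first and last paths, and each path may be ordered at will.

Let $X$ consist of the arcs $(a_l,\bar c)$, where $c$ is an inner drop-off of $U_l$, and the arcs $(\bar c,b_l)$, where $c$ is an inner pick-up of $U_l$.

**Lemma 1.** Let the instance be loose and the constraint reduced.

(a) Every arc outside $A(U)\cup X$ lies on a tour with $x(E_0)=|U|-m-1$.

(b) Every arc of $A(U)\cup X$ lies on a tour with $x(E_0)\ge|U|-m-2$.

**Proof.** Nodes outside $U$ are placed first or last, as above, unless stated otherwise. We use the symmetry that reverses tours and exchanges pick-ups with drop-offs.

(a) An arc $(0,v)$ with $v\notin U$ can start the tour of any standard cover. If $v\in U_k$, use $Z_k$ with first path $\{v,b_k\}$ starting at $v$, and put the outside pick-ups just after this path.

Let $u\in U$ and $v\in V\setminus U$. If $\bar v\notin U$, take any standard cover. If $\bar v\in U_k$, take $Z_k$ with $\bar v$ on the first path when it is a pick-up, and on the last path otherwise. In the latter case $u\notin\{a_k,\bar v\}$, so $u$ can be kept off the last path. Make $u$ the last node of its path and insert $v$ after it.

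Let $u,v\in V\setminus U$. The arc $(u,v)$ can be placed before or after a standard cover unless one of $\bar u,\bar v$ is a pick-up $c\in U_k$ and the other is a drop-off in $U$. In that case insert it after the first path $c,b_k$ of $Z_k$.

(b) Arcs of $E_0$ lie in standard covers. For the other arcs we move one node of a standard cover, which loses at most one arc of $E_0$. For $(a_l,\bar c)\in X$, end $Z_l$ with $a_l$ and continue with $\bar c,c$.

Now let $u\in U_i$ and $v\in U_j$ with $i\neq j$. If $u\ne a_i$, take $Z_{j-1}$ with $v$ first in $U_j$ and move $u$ in front of $v$. The case $v\ne b_j$ is symmetric. For an arc $(a_i,b_j)$ we have $i\ne j+1$. Take $Z_{j+1}$ with $a_i$ last in $U_i$ and move $b_j$ just after it. $\square$

### 4.2 A characterization of the liftings

Let $E_0\subseteq E\subseteq A(U)$. Place the terminals clockwise on a circle in the order $a_1,b_1,\dots,a_m,b_m$. Consecutive terminals form *set sides* $a_lb_l$ and *user sides* $b_la_{l+1}$.

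A *link* is a directed path of $(U,E)$ between two distinct terminals with no terminal in its interior. We draw it as a chord. For two-node sets, the links are just the arcs of $E$.

Two node-disjoint links *cross* if their ends alternate on the circle. A crossing is a *twist* if, for some $k$ and $l$, one link joins $a_l$ and $b_k$ and the other joins $b_l$ and $a_{k+1}$. All directions are allowed in a twist except the combination $b_k\to a_l$, $b_l\to a_{k+1}$.

A *return path* is a directed path of $(U,E)$ from some $b_k$ to $a_{k+1}$ whose terminals appear in counterclockwise order and include no other user pair. A *bridge* is a link of a return path, other than its first and last, that goes from a pick-up to a drop-off. A *return system* is a non-empty family of node-disjoint return paths such that

- no two of their links cross, and
- whenever a bridge of the family ends at $a_l$, some bridge of the family starts at $b_l$.

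**Proposition 1.** If every crossing is a twist and there is no return system, then (2) is valid for every instance of the DARP.

**Proof.** Given a cover, form a graph on the $2m$ terminals whose edges are the links of the cover and the $m$ user sides. The appendix shows that, for some $t\ge0$, this graph has at least $t+1$ components and becomes a forest when $t$ edges are deleted. It therefore has at most $2m-1$ edges. So the cover has at most $m-1$ links, and hence at least $m+1$ paths. $\square$

**Proposition 2.** Let the instance be loose and the constraint reduced.

(a) If $E$ has a crossing that is not a twist, or a return system with one path, then (2) is not valid.

(b) Suppose that $|U_l|=2$ for all $l$. An inequality

$$x(E_0)+\sum_{e\in A\setminus E_0}\alpha_ex_e\le m-1$$

with non-negative integers $\alpha_e$ is valid if and only if it is inequality (2) for a set $E\subseteq A(U)$ satisfying the conditions of Proposition 1.

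**Proof.** The appendix constructs a cover with $m$ paths from each obstruction in (a), and from any return system when all sets have two nodes. In (b) the set $X$ is empty. By Lemma 1, validity forces $\alpha_e=0$ outside $A(U)$ and $\alpha_e\le1$ inside. The result then follows from these covers and Proposition 1. $\square$

**Example.** For $m\ge3$, add to $E_0$ the arcs $(a_1:U_3\cup\dots\cup U_m)$ and $(b_1,a_3)$. No links cross, and no path leads from a set $U_k$ to $U_{k+1}$. The resulting inequality is valid and strengthens Cordeau's second lifting, even for two-node sets.

**Example.** Take $m=4$ and two-node sets. The arcs $(b_4,b_3)$, $(b_3,a_2)$ and $(a_2,a_1)$ can be lifted together. They form the only return path, its bridge ends at $a_2$, and no bridge starts at $b_2$. If $(b_3,a_2)$ is replaced by $(b_3,b_2)$, the cover $b_1\mid b_4b_3b_2a_2a_1\mid a_3\mid a_4$ violates (2).

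### 4.3 Facets

**Proposition 3.** Let the instance be loose and the constraint reduced, with at least four spare users. A valid inequality (2) defines a facet of the DARP polytope if and only if $E$ is inclusion-maximal among the sets $E_0\subseteq E\subseteq A$ for which (2) is valid. Distinct maximal sets give distinct facets.

**Proof.** The appendix shows that a maximal set gives a facet.

If $E$ is properly contained in a maximal set $E'$, then the face of $E$ is contained in that of $E'$. By Lemma 1, an arc of $E'\setminus E$ lies on a tour that is tight for $E'$. This tour is not tight for $E$, so $E$ does not give a facet.

If $E\neq E'$ are both maximal, take $e\in E'\setminus E$. By maximality, $e$ lies on a solution that is tight for $E$. Move a spare user first to the start of a route and then into the arc $e$. Both solutions are tight for $E$, but they give different values to $x(E')$. The two facets therefore differ. $\square$

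### 4.4 Ladder inequalities

We now construct explicit liftings for sets of any size. For distinct $u,v\in V$, call an affine function $g$ a *$(u,v)$-bound* if every feasible solution has $g(x)\ge0$, and has $g(x)\ge1$ when $v$ precedes $u$. If $g$ is a $(u,v)$-bound and $g'$ is a $(v,u)$-bound, then

$$g(x)+g'(x)\ge1 \tag{4}$$

is valid.

**Proposition 4.** Let $S',S\subseteq V$ be disjoint, with $u'\in S'$ and $v\in S$.

(R1) If some user has its pick-up in $S'$ and its drop-off in $S$, then $s(S')+s(S)$ is a $(u',v)$-bound.

(R2) Let $u\in S'$, $d\in S$ and $w\in V\setminus(S'\cup S)$. If $g_1$ is a $(u,w)$-bound and $g_2$ is a $(w,d)$-bound, then the following is a $(u',v)$-bound:

$$g_1+g_2+s(S')+s(S)-x\big((u:S)\cup(S':v)\big). \tag{5}$$

**Proof.** In (R1), the value zero means that each set is a single block and that $S'$ comes first.

For (R2), let $r\le2$ be the number of subtracted arcs that the solution uses, and put $\sigma=g_1+g_2+s(S')+s(S)$. We need $\sigma\ge r$, and $\sigma\ge r+1$ when $v$ precedes $u'$.

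If $r=0$ and $\sigma=0$, then $S'$, $w$ and $S$ appear in this order, so $u'$ precedes $v$.

If $r=1$, the used arc joins a block of $S'$ to a block of $S$. When $w$ precedes this arc, either $g_1\ge1$ or $u$ lies in an earlier block of $S'$. When $w$ follows it, either $g_2\ge1$ or $d$ lies in a later block of $S$. Thus $\sigma\ge1$. If $v$ precedes $u'$, then $v$ lies in an earlier block of $S$ or $u'$ lies in a later block of $S'$. This contributes a further unit.

If $r=2$, both sets have at least two blocks, so $\sigma\ge2$. Suppose that each has exactly two and that $v$ precedes $u'$. Then $v$ starts the first block of $S$, and the arc leaving $u$ joins the two second blocks. The order $u,w,d$ is impossible, so $g_1+g_2\ge1$. $\square$

In particular, (R1) with singletons shows that $0$ is an $(i,n+i)$-bound.

Let $m\ge3$. A *ladder* is a sequence of integer intervals that begins with $[h,h+1]$, $[h,h+2]$, grows by one index at each step, and ends with $[1,m]$. There are $2^{m-3}$ ladders. The step that produces $[i,k]$ contributes the arcs

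- $(b_i:U_k)$ if it adds $k$ (a *right* step);
- $(\{b_i\}\cup U_{i+1}:b_k)$ if it adds $i$ (a *left* step).

The *ladder inequality* is (2), where $E$ is the union of $E_0$ and these arcs. The ladder with only right steps dominates (3) for $z=b_1$, and equals it for two-node sets.

**Proposition 5.** Every ladder inequality has the form (4), with bounds obtained from (R1) and (R2), and is therefore valid. Under the assumptions of Proposition 3, it defines a facet whenever $|U_1|=|U_{h+1}|=2$.

**Proof.** Start from the $(b_h,b_{h+1})$-bound $s(U_{h+1})$ given by (R1). At the step producing $[i,k]$, put $(S',u')=(U_i,a_i)$ if a left step comes next, and $(S',u')=(\{b_i\},b_i)$ otherwise. Let $g$ be the current bound. Apply (R2) with $u=b_i$, $v=b_k$ and

- $w=b_{k-1}$, $S=U_k$, $d=a_k$, $g_1=g$, $g_2=0$ for a right step;
- $w=a_{i+1}$, $S=\{b_k\}$, $d=b_k$, $g_1=0$, $g_2=g$ for a left step.

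This ends with the $(b_1,b_m)$-bound $\sum_{l\ge2}s(U_l)-x(E\setminus E_0)$. Adding the $(b_m,b_1)$-bound $s(U_1)$ gives (2).

For the facet claim, it suffices by Lemma 1 and Proposition 3 to show that no arc $e\in (A(U)\cup X)\setminus E$ can be added. Two configurations of terminal arcs are excluded by Proposition 2(a).

- An arc from $U_l$ to $U_{l+1}$ extends, by arcs $(b_i,a_i)$, to a one-path return system.
- A *detour* is an arc from $U_l$ to a third set $U_j$ together with an arc from $U_j$ to $U_{l+1}$. It extends in the same way unless the first arc ends at $a_j$ and the second starts at $b_j$. In that case the two arcs cross and do not form a twist.

*Case 1: $e$ joins two terminals.* Call the arcs $(b_i,b_k)$ of $E$ *rungs*. A crossing with a rung is never a twist. The rungs divide the polygon of terminals into the triangle $b_ma_1b_1$, the pentagon from $b_h$ to $b_{h+2}$, and quadrilaterals. In each quadrilateral one diagonal carries an arc of $E$. The other diagonal joins two pick-ups, so it cannot be added.

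Every remaining candidate is of one of three types: it goes from some $U_l$ to $U_{l+1}$, or from $U_{h+2}$ to $U_{h+1}$, or from $U_k$ to $U_i$ for an interval $[i,k]\neq[1,m]$ of the ladder. The first type was excluded above. The second forms a detour with $(b_h,b_{h+2})$. The third forms a detour with the rung of the next interval.

*Case 2: $e=(u,v)\in(U_l:U_j)$ has an inner end.* Using $E_0$, we can extend an inner end to either terminal of its set. If $v$ is inner, extend it to $a_j$, and also extend $u$ to $a_l$ if $u$ is inner. If only $u$ is inner, then $l\ne1$. Extend $u$ to $b_l$ when $v=b_{l-1}$, and to $a_l$ otherwise.

The ends of the resulting link form an arc of $A\setminus E$. Indeed, a ladder arc entering $a_j$ comes with all arcs from its tail to $U_j$, a ladder arc leaving $a_l$ comes with all arcs from $U_l$ to its head, and every ladder arc increases the set index. The obstruction of Case 1 therefore applies with the link in place of that arc.

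*Case 3: $e\in X$.* Let $c\in U_l$ be the inner node that defines $e$. Since $l\notin\{1,h+1\}$, an arc of $E$ joins $c$ with some $b_j$, where $j\notin\{l-1,l\}$. Take $Z_{l-1}$ if $e=(a_l,\bar c)$, and $Z_j$ if $e=(\bar c,b_l)$. Move $c$ next to $b_j$ along that arc. There are still $m+1$ paths. Node $c$ now follows $a_l$ in the first case and precedes $b_l$ in the second, so $\bar c$ can be inserted so as to use $e$. This gives a tight tour containing $e$. $\square$

**Remark 1.** Start from the $(a_1,b_2)$-bound $s(U_1)+s(U_2)$. Apply right steps with $S'=\{a_1\}$ and $u=u'=a_1$, and add the $(b_m,a_1)$-bound $0$. This shows that

$$x(E_0)+x(a_1:U_3\cup\dots\cup U_m)\le|U|-m-1 \tag{6}$$

also has the form (4). It dominates (3) for $z=a_1$.

**Proposition 6.** Under the assumptions of Proposition 3, a constraint with $m\ge3$ sets of any sizes has at least $\frac1{m-1}\binom{2m-4}{m-2}$ distinct facet-defining liftings.

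**Proof.** This Catalan number counts the triangulations of the polygon $b_1\cdots b_m$. Given one, start from the $(b_l,b_{l+1})$-bounds $s(U_{l+1})$. For each triangle with indices $i<j<k$, in order of increasing $k-i$, apply (R2) with $S'=\{b_i\}$, $w=b_j$ and $S=\{b_k\}$. Adding $s(U_1)$ shows that all diagonals $(b_i,b_k)$ with $i<k$ can be lifted together.

Two different triangulations contain crossing diagonals, and these do not form a twist. By Proposition 2(a), the two triangulations lie in different maximal sets. Proposition 3 completes the proof. $\square$

## 5 Separation Algorithms

Throughout this section, $x^*\ge0$ is a rational point satisfying the degree equations, and slacks are evaluated at $x^*$.

### 5.1 Generalized order constraints

Say that user $i$ *enters* $S$ if $n+i\in S$ and $i\notin S$, and *leaves* $S$ if $i\in S$ and $n+i\notin S$. For distinct users $i$ and $j$, define

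$$\omega_{ij}=\min\{s(S): S\subseteq V,\ i\text{ enters }S,\ j\text{ leaves }S\}.$$

One maximum flow from $\{n+i,j\}$ to $\{i,n+j,0,2n+1\}$ gives $\omega_{ij}$ and the inclusion-minimal minimizer $S_{ij}$.

Every generalized order constraint gives a circuit on the users of $\omega$-weight at most $\sum_l s(U_l)$. The difficulty is that the sets along an arbitrary circuit may overlap. The next proposition shows that a suitable tie-breaking rule prevents this.

**Proposition 7.** Suppose that $n\ge2$ and that $x^*$ satisfies the subtour elimination constraints. Among the circuits of minimum $\omega$-weight, let $i_1,\dots,i_m$ be one with the fewest arcs. Then the sets $U_l=S_{i_{l-1}i_l}$ are pairwise disjoint. Consequently, a most violated generalized order constraint, if any is violated, can be found with $n(n-1)$ maximum flows and $O(n^3)$ further operations.

**Proof.** Since $s+1$ is a symmetric cut function,

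$$s(S\setminus T)+s(T\setminus S)\le s(S)+s(T) \tag{7}$$

whenever both differences are non-empty. Put $b_l=i_l$, $a_{l+1}=n+i_l$, $s_l=s(U_l)\ge0$ and $W=\sum_l s_l$. No circuit with fewer than $m$ arcs has weight at most $W$.

*Step 1. If $h\notin\{l-1,l\}$, then $U_l$ contains both or neither of $b_h$ and $a_{h+1}$.* If $i_h$ entered $U_l$, the sets $U_l,\dots,U_h$ would give a shorter circuit of weight at most $W$. If $i_h$ left $U_l$, the sets $U_{h+1},\dots,U_l$ would do so.

*Step 2. No set contains both nodes of a user of the circuit.* Call a set *full* if it does. Suppose that one exists, and let $U_f\supseteq\{b_h,a_{h+1}\}$ be a full set of least slack.

Call a cyclic interval $[j,k]$ with $j\ne k$ *bad* if $b_k\in U_j$ or $a_j\in U_k$. A bad interval has fewer than $m$ indices, because $b_{j-1}\notin U_j$ and $a_j\notin U_{j-1}$. The intervals $[f,h]$ and $[h+1,f]$ are bad. They cover all indices and share only $f$.

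Let $J$ be either of these two intervals, and let $[j,k]$ be a minimal bad subinterval of $J$. Then $b_j\notin U_k$ and $a_k\notin U_j$. For $k=j+1$ this holds by definition. Otherwise its failure would, by Step 1, make $[j+1,k]$ or $[j,k-1]$ bad. By (7), each of $U_j\setminus U_k$ and $U_k\setminus U_j$ thus has slack at most $s_j+s_k$.

- If $b_k\in U_j$, then $a_{k+1}\in U_j$ by Step 1, so $U_j$ is full. User $i_k$ enters $U_j\setminus U_k$ and user $i_j$ leaves it. The sets $U_j\setminus U_k,U_{j+1},\dots,U_k$ therefore give a circuit of weight at most $2\sum_{l\in[j,k]}s_l-s_j$.
- If $a_j\in U_k$, then symmetrically $U_k$ is full, and the sets $U_j,\dots,U_{k-1},U_k\setminus U_j$ give a circuit of weight at most $2\sum_{l\in[j,k]}s_l-s_k$.

By the choice of $f$, in both cases we obtain a circuit with fewer than $m$ arcs and weight at most $2\sum_{l\in J}s_l-s_f$. These bounds sum to $2W$ over the two choices of $J$. One of them is at most $W$, a contradiction.

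*Step 3. The sets are disjoint.* By Steps 1 and 2, the only terminals in $U_l$ are $a_l$ and $b_l$. If $U_j$ meets $U_k$ for some $j\neq k$, then $U_j\setminus U_k$ and $U_k\setminus U_j$ are feasible for the problems defining $U_j$ and $U_k$. By (7) both are optimal, contrary to inclusion-minimality.

The sets thus define a generalized order constraint of least total slack. The circuit is found by the Floyd–Warshall algorithm with lexicographic arc weights $(\omega_{ij},1)$. $\square$

**Remark 2.** The proof does not require different precedence pairs to have different nodes. Taking arbitrary precedence pairs in place of users gives an exact polynomial algorithm for the precedence cycle breaking inequalities of Balas et al. (1995), under the same assumptions on $x^*$.

### 5.2 Lifted constraints

Let $\mathcal C$ be the class of inequalities (4) whose two bounds are derived from (R1) by applications of (R2) nested to depth at most $n$. Sets used in different applications may overlap. By Proposition 5 and Remark 1, $\mathcal C$ contains all ladder inequalities and all inequalities (6). Together with non-negativity, it implies (1) and (3).

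**Proposition 8.** The class $\mathcal C$ can be separated exactly with $O(n^5)$ maximum flows on networks with $O(n)$ nodes and $O(n^6)$ further operations.

**Proof.** Fix $u,u',w,d,v$. The part of (5) that depends on the sets equals

$$\big[x^*(\delta^+(S'))-x^*(S':v)\big]+\big[x^*(\delta^+(N\setminus S))-x^*(u:S)\big]+x^*(u:v)-2 .$$

The first bracket is the capacity of the cut with source side $S'$ in a copy of the network from which the arcs entering $v$ have been deleted. The second is the capacity of the cut with source side $N\setminus S$ in a copy from which the arcs leaving $u$ have been deleted.

Join each node of the first copy to its twin in the second by an arc of infinite capacity, as in the layered construction of Ishikawa (2003). This enforces $S'\cap S=\emptyset$. Infinite arcs from the source or to the sink enforce the prescribed positions of $u,u',w,d,v$ and the depots. One maximum flow therefore gives the minimum $\mu(u,u',w,d,v)$ over $S'$ and $S$.

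The same construction without deletions gives the least value $\varphi_0(u',v)$ of a bound of type (R1). For $t=0,\dots,n-1$, compute

$$\varphi_{t+1}(u',v)=\min\Big\{\varphi_t(u',v),\ \min_{u,w,d}\big[\varphi_t(u,w)+\varphi_t(w,d)+\mu(u,u',w,d,v)\big]\Big\}.$$

By induction, $\varphi_t(u',v)$ is the least value at $x^*$ of a $(u',v)$-bound of depth at most $t$. Hence some member of $\mathcal C$ is violated exactly when $\varphi_n(u,v)+\varphi_n(v,u)<1$ for some $u\neq v$. We store a minimizing function with each entry. Its coefficients are integers of absolute value $O(2^t)$, so all numbers have polynomial length. $\square$

The inequality returned is at least as violated as every ladder inequality, although it need not be a ladder inequality itself.

## 6 Conclusion

For two-node sets and loose instances, the non-negative integer liftings of a generalized order constraint are described by two obstructions on a circle. With four spare users, the maximal liftings are facets. Cordeau's first lifting is one of these facets, whereas for $m\ge3$ his second can always be strengthened. The unlifted constraints can be separated exactly in polynomial time once subtours are eliminated, and so can a class that implies both liftings.

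For larger sets our condition is sufficient, but we have not proved that it is necessary in full. We also do not know whether the class of all integer liftings can be separated in polynomial time. No computational experiments were carried out, so the effect of these cuts on benchmark instances remains to be measured.

## Appendix

### Details of the proof of Proposition 1

Fix a cover. Here "link" means a link of this cover. Two links with alternating ends are node-disjoint, so they form a twist.

Let $H$ be the undirected graph on the terminals formed by the links and the user sides. It has no parallel edges, since a link $b_k\to a_{k+1}$ would be a return system and the reverse link would violate precedence. Let $\mathcal Q$ be the family of inclusion-minimal subpaths of the cover that contain some pair $\{b_k,a_{k+1}\}$, and put $t=|\mathcal Q|$.

*Step 1. Each $Q\in\mathcal Q$ is a return path.* It runs from some $b_k$ to $a_{k+1}$, and its terminals include no other user pair. The four ends of a twist include a user pair. So two crossing links of $Q$ would have to be $b_k\to a_l$ and $b_l\to a_{k+1}$, which is not a twist. Thus $Q$ and the side $b_ka_{k+1}$ form a polygon without crossings. This polygon is convex, and $Q$ runs counterclockwise.

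*Step 2. A link $e$ of $Q\in\mathcal Q$ that is neither first nor last is not crossed.* Suppose that $f$ crosses $e$. In a twist, each chord is the other rotated by one position. Let $w$ be the end of $f$ on the same side of $e$ as the rest of $Q$, and let $z$ be the end of $e$ that is rotated to $w$. Let $e'$ be the other link of $Q$ at $z$.

If $e'$ joins $z$ and $w$, then $zw$ is a set side, and the other ends of $e$ and $f$ form a user pair. The links $e,e',f$ are consecutive in the cover, so precedence forces the order $b_k\to a_l\to b_l\to a_{k+1}$. Then $e$ and $f$ do not form a twist.

Otherwise $w$ lies between $z$ and the other end of $e'$, and $f$ also crosses $e'$. Then $e$ and $e'$ are the two rotations of $f$. This is impossible, because the rotations $b_la_{k+1}$ and $b_{l-1}a_k$ of a chord $a_lb_k$ have no common end.

*Step 3. The paths of $\mathcal Q$ are disjoint and do not cross.* Suppose that $Q$ runs from $b_k$ to $a_{k+1}$ and that $Q'$ starts at an interior terminal $b_j$ of $Q$. By minimality, $Q'$ continues past $a_{k+1}$ to $a_{j+1}$. The link of $Q$ entering $b_j$ separates $a_{k+1}$ from $a_{j+1}$ on the circle, so this continuation crosses it. That link is not the last of $Q$, and by Step 2 it must be the first. But then it joins two pick-ups and belongs to no twist. Hence the paths are disjoint.

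Now suppose that a link of $Q$ joining $a_l$ and $b_k$ crosses a link of $Q'$ joining $b_l$ and $a_{k+1}$. Since $b_k$ and $a_{k+1}$ lie on different members of $\mathcal Q$, neither is an end of its path. By Step 2, $a_l$ is the last node of $Q$ and $b_l$ is the first node of $Q'$. The directions are again $b_k\to a_l$ and $b_l\to a_{k+1}$, a contradiction.

*Step 4. $H$ has at least $t+1$ components.* No subfamily of $\mathcal Q$ is a return system. We can therefore number the paths $Q_1,\dots,Q_t$ so that $Q_r$ has a bridge $e_r$ from $b_{j_r}$ to $a_{l_r}$, while no bridge of $Q_r,\dots,Q_t$ starts at $b_{l_r}$. In particular $j_r\ne l_r$.

Let $I_r$ be the set of terminals from $b_{l_r}$ clockwise to $a_{j_r}$. These are the terminals skipped by $e_r$. No edge of $H$ leaves $I_r$: the set is a union of user pairs, no link crosses $e_r$, and all links at the ends of $e_r$ belong to $Q_r$. So the indicator $\chi_r$ of $I_r$ is constant on each component of $H$.

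The values $\chi_r(a_l)$ and $\chi_r(b_l)$ differ exactly when $l\in\{l_r,j_r\}$. Among $\chi_r,\dots,\chi_t$, only $\chi_r$ therefore distinguishes $a_{l_r}$ from $b_{l_r}$. It follows that $\chi_1,\dots,\chi_t$ and the constant function $1$ are linearly independent, which proves the claim.

*Step 5. Deleting $e_1,\dots,e_t$ leaves a forest.* Break the paths of the cover at these links, and let $\rho(z)$ be the position of the piece containing terminal $z$. No piece contains a pair $\{b_k,a_{k+1}\}$. Call a side *rising* if $\rho$ increases clockwise along it. All user sides are rising, and $\rho$ is constant along the remaining links.

Suppose that a cycle remains, and take a shortest one, $C$. It has no chord, and it contains a user side. If two of its links form a twist, then $C$ contains the path $a_l,b_k,a_{k+1},b_l$, so $\rho(a_l)<\rho(b_l)$. Replace this path by the rising side $a_lb_l$. Repeat while a crossing remains, noting that the two nodes of a user pair on the current cycle are always adjacent on it.

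Each replacement leaves a cycle with at least three nodes, unless the edge $a_lb_l$ was already present. Such an edge is not a link, because $\rho(a_l)\neq\rho(b_l)$. It would thus come from an earlier twist with the same $l$ and some $k'\ne k$. But then either $a_lb_k$ crosses $b_la_{k'+1}$ or $a_lb_{k'}$ crosses $b_la_{k+1}$, and neither crossing is a twist.

We end with a convex polygon made of links and at least one rising side. Going around it clockwise, $\rho$ never decreases and increases at least once. This is a contradiction. $\square$

### Details of the proof of Proposition 2

We construct a cover with $m$ paths in each case.

*Case 1: a crossing that is not a twist.* Its ends divide the circle into four intervals. If two opposite intervals are a single set side and a single user side, the links must be $b_k\to a_l$ and $b_l\to a_{k+1}$. Use the cover

$$b_{k+1}\mid U_{k+2}\mid\cdots\mid U_{l-1}\mid b_k\,a_l\,b_l\,a_{k+1}\mid U_{l+1}\mid\cdots\mid U_{k-1}\mid a_k .$$

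Otherwise the ends can be labelled $z_1,\dots,z_4$ clockwise so that $z_1z_2$ and $z_3z_4$ each contain a user side, while $z_2z_3$ and $z_4z_1$ each contain a set side. To do so, call an interval $z_2z_3$ if it is a single set side. If there is none, call an interval $z_1z_2$ if it is a single user side. If neither exists, any labelling works.

Cut the circle at one set side in $z_2z_3$ and at one in $z_4z_1$. This gives two sequences of the form $b_i\mid U_{i+1}\mid\cdots\mid U_{j-1}\mid a_j$, with $m+2$ paths in total. The path of $z_1$ precedes that of $z_2$ in one sequence, and the path of $z_3$ precedes that of $z_4$ in the other. Interleave the sequences and orient these four paths so that both links can be used. This leaves $m$ paths.

In both constructions, inner nodes not on the two links stay next to a terminal of their own set.

*Case 2: a return system.* Take an inclusion-minimal system, with $r$ paths. Call two of its paths *neighbours* if a bridge of one ends at some $a_l$ and a bridge of the other starts at $b_l$. By minimality, this relation connects the system.

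Fix a path $Q$. Each other path lies in a single interval skipped by a link of $Q$. Two neighbours other than $Q$ lie in the same interval, and a neighbour of $Q$ lies in an interval skipped by a bridge. Hence a link that is not a bridge skips no terminal of the system.

Conversely, consider a terminal outside the system, and move counterclockwise to the nearest terminal of the system. That terminal is neither the first node of a path nor the head of a bridge, since in both cases its clockwise successor belongs to the system. So every terminal outside the system is skipped by exactly one link that is not a bridge.

List the $r$ return paths in any order. For each non-bridge link from $U_j$ to $U_i$, with $i\ne j$, put $M=U_{i+1}\mid\cdots\mid U_{j-1}$ and let $\sigma$ be the number of set sides spanned by the link. Cover the skipped terminals as follows, where "before" and "after" refer to the list of return paths.

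| Link | Action | New paths |
|---|---|---|
| $b_j\to b_i$ | put $M\mid a_j$ after | $\sigma$ |
| $a_j\to a_i$ | put $b_i\mid M$ before | $\sigma$ |
| $a_j\to b_i$ | put $a_{i+1}$ after and the rest of $M$ before | $\sigma+1$ |
| $b_j\to a_i$, first link | prefix $a_j$ to the return path; put $b_i\mid M$ before | $\sigma-1$ |
| $b_j\to a_i$, last link but not first | append $b_i$ to the return path; put $M\mid a_j$ after | $\sigma-1$ |

In the third row $M$ is non-empty, because the link does not join a user pair. All precedences are respected.

To a bridge ending at $a_l$, and to any other link $b_l\to a_l$, assign the single side $a_lb_l$. Such a link has $\sigma=1$ and creates $\sigma-1=0$ new paths. Every set side is now counted exactly once. Each return path has one more link from a pick-up to a drop-off than from a drop-off to a pick-up. So there are $m-r$ new paths, and $m$ paths in all. This settles the case of two-node sets.

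If $r=1$ and there are inner nodes, first replace every link $b_l\to a_l$ by the direct arc. For each $l$, the cover of the terminals then either uses an arc inside $U_l$ or has a path with an end in $U_l$. The unused inner nodes of $U_l$ can be inserted there. $\square$

### Details of the proof of Proposition 3

Let $E$ be maximal. By Lemma 1, no arc of $E$ touches a depot or a spare user. Removing spare users from a tight tour and reinserting them into arcs outside $E$ therefore preserves tightness. By maximality, every arc outside $E$ lies on a tight solution. Concatenating its routes in a suitable order gives a tight tour through that arc.

Suppose that $\gamma x$ is constant on tight solutions. We first consider tours only, and modify $\gamma$ by multiples of the degree equations, including those at the depots. Let $(p,d)$ and $(p_r,d_r)$, $r=1,2,3$, be spare user pairs. We may assume that $\gamma$ vanishes on the arcs entering $p$ and on those leaving $d$. Let $G^-$ be the graph without $p$ and $d$.

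*Arcs of $G^-$ outside $E$.* Inserting $p,d$ into such an arc $e$ of a tight tour of $G^-$ changes its weight by $\gamma_{pd}-\gamma_e$. So all arcs outside $E$ on one tight tour of $G^-$ have the same coefficient. Each such arc shares a tight tour with some $(p_r,d_r)$, and these three arcs share a tight tour. Hence they all have a common coefficient $\kappa$. It follows that the $E$-arcs have the same total weight on every tight tour of $G^-$.

*Arcs of $E$.* Comparing standard covers shows that all Hamiltonian paths of $U_l$ have the same weight $\nu_l$. Likewise, all partitions of $U_l$ into two paths that separate $a_l$ from $b_l$ have the same weight $\nu'_l$. Every arc of $A(U_l)$ joins two such paths into a Hamiltonian path, so its coefficient is $\nu_l-\nu'_l$. Comparing the covers $Z_l$ for different $l$ shows that this value is a constant $\lambda$.

By Lemma 1(b) and validity, each $e\in E\setminus E_0$ lies on a tight tour whose other $E$-arcs belong to $E_0$. Thus $\gamma_e=\lambda$ as well.

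*Arcs at $p$ and $d$.* After subtracting $(\lambda-\kappa)x(E)$ and multiples of degree equations, $\gamma$ is supported on the arcs leaving $p$ or entering $d$. Take a tight tour through $(p,v)$ with $v\ne d$. Choose $r$ with $v\notin\{p_r,d_r\}$, and move $p_r,d_r,d$ to the end. The resulting weight is $\gamma_{pv}+\gamma_{d_rd}$. Any two nodes $v$ admit a common choice of $r$, so $\gamma_{pv}$ does not depend on $v\neq d$.

Symmetrically, $\gamma_{ud}$ does not depend on $u\ne p$. The degree equations at $p$ and $d$ remove these coefficients. Only $\gamma_{pd}$ remains, and it is zero because some tight tours use $(p,d)$ and others do not.

The original equation is therefore a combination of (2) at equality, the degree equations on $V$, and $x(\delta^+(0))=1$. If $|K|=1$, the last equation holds on the whole polytope. If $|K|\ge2$, serving a spare user with a second vehicle shows that its multiplier is zero. Finally, inserting a spare user into an arc of $E$ gives a solution that is not tight. Hence (2) defines a facet. $\square$
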